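# Sharp Thresholds for Certifying Stability by a Discounted Risk-Averse Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy can have a finite discounted expected cost and still drive the state to infinity. This paper determines how much risk aversion rules this out for nonlinear systems with additive Gaussian noise, when policies are evaluated by the log-expected-exponential Bellman equation. Let $\theta=2\alpha\gamma q/(1-\gamma)$, where $\alpha$ is the risk factor, $\gamma\in[1/2,1)$ is the discount factor, and $q$ is the state weight in units of the noise. If $\theta>1$, every policy of finite value is mean-square exponentially stable, whatever the dynamics. The constant $1$ is exact in every dimension. The threshold for keeping the state within $O(\sqrt{\ln t})$, the size of the noise itself, depends on the dimension. It is of order $1-\gamma$ on the line, of order $\ln^{-2}\frac1{1-\gamma}$ in the plane, and of order one from dimension three on, and it tends to $1$ as the dimension grows. The lower bounds are given by smooth stabilizable plants whose unique optimal policy is unstable. As a consequence, discounted risk-averse policy iteration is stable at every iteration under a condition that does not involve the dynamics.

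## I. Introduction

Stability proofs in approximate dynamic programming usually rest on one implication: a policy with finite cost is stabilizing. Discounting destroys it. The loop $x_{t+1}=ax_t+\varepsilon_t$ with $1<a<\gamma^{-1/2}$ diverges, yet its expected discounted quadratic cost is finite.

Han, Mazouchi, Nageshrao and Modares [1] base risk-averse learning on the discounted log-expected-exponential (LEE) Bellman equation. Their stability statement for policy iteration (PI), [1, Theorem 4], assumes $\gamma=1$. Under persistent additive noise, however, every policy then has infinite cost, and their simulation uses $\gamma=0.95$. This raises the question of whether the risk factor can do the work of the assumption $\gamma=1$, and how large it must be.

Stability under discounting has been studied mainly in the risk-neutral case. Postoyan et al. [2] treat optimal policies of deterministic systems, and de Brusse et al. [3] treat PI. They assume a pointwise bound on the value function and require $\gamma$ to exceed a number determined by that bound. For stochastic nonlinear systems, Moldenhauer et al. [4] obtain semiglobal practical recurrence as $\gamma\to1$ under related assumptions. On the risk-averse side, the linear-quadratic form of the discounted recursion is due to Hansen and Sargent [5]. The connection between exponential costs and gain bounds is classical [6], [7]. To our knowledge, thresholds valid over all nonlinear plants have not been considered.

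This paper makes three contributions.

1. For $\theta>1$, finiteness of the value alone gives global mean-square exponential stability at a fixed discount factor. It also bounds the undiscounted average cost.
2. In dimensions one and two, far less risk aversion already prevents divergence. Exponential stability can fail in this range, and the proof uses a packing argument in place of a Lyapunov function.
3. Matching examples are constructed, which give the following thresholds for $\theta$.

| State dimension | Mean-square exponential stability | State is $O(\sqrt{\ln t})$ |
|---|---|---|
| $n=1$ | $1$ | $\asymp 1-\gamma$ |
| $n=2$ | $1$ | $\asymp \ln^{-2}\frac1{1-\gamma}$ |
| $n\ge3$ | $1$ | between $\max\{c,\,1-C\frac{\ln n}{n}\}$ and $1$ |

The role of the dimension comes from the geometry behind the Morse–Sard theorem [8]–[11]. Our planar packing lemma is a finite form of that theorem at critical smoothness, and it is proved here in full. The examples use corner Cantor sets in the manner of Whitney [8]; see also [12].

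Section II formulates the problem. Sections III and IV give the stability theorems, and Section V shows that they are sharp. Section VI contains an example, and Section VII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $[y,z]$ is the segment joining $y$ and $z$, and $\varepsilon\sim\mathcal N(0,I_n)$. The symbols $c,C,c_1,C_1,\dots$ denote positive absolute constants, and $\asymp$ means equality up to such factors. All functions and policies are Borel.

## II. Problem Formulation

Consider the plant and stage cost

$$x_{t+1}=f(x_t,u_t)+\varepsilon_t,\qquad \ell(x,u)=l(x)+u^TRu,\qquad l(x)\ge q|x|^2, \tag{1}$$

where $x_t\in\mathbb R^n$, $q>0$, $R\succ0$, and the $\varepsilon_t$ are independent copies of $\varepsilon$. No continuity or growth condition is placed on $f$. Noise with covariance $\Sigma\succ0$ and a cost $l(x)\ge x^TQx$ reduce to (1) by a change of coordinates, with $q=\lambda_{\min}(Q\Sigma)$.

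Fix $\alpha>0$ and $\gamma\in(0,1)$. For a policy $\pi$, write $F(x)=f(x,\pi(x))$. The LEE operator of [1] is

$$\mathcal T_\pi V(x)=\ell(x,\pi(x))+\frac1\alpha\ln\mathbb E\,e^{\alpha\gamma V(F(x)+\varepsilon)}. \tag{2}$$

The value of $\pi$ is the increasing limit $V^\pi=\lim_k\mathcal T_\pi^k0$. Monotone convergence gives $V^\pi=\mathcal T_\pi V^\pi$, and monotonicity gives

$$V\ge0,\quad \mathcal T_\pi V\le V\quad\Longrightarrow\quad V^\pi\le V. \tag{3}$$

The value from a random initial state is $\bar V^\pi=\frac1{\alpha\gamma}\ln\mathbb E\,e^{\alpha\gamma V^\pi(\varepsilon)}$.

**Definition 1.** A policy is *admissible* if $V^\pi$ is finite everywhere and $\bar V^\pi<\infty$. It is *optimal* if $V^\pi\le V^{\pi'}$ for every policy $\pi'$.

When $F(0)=0$, finiteness of $\bar V^\pi$ follows from that of $V^\pi(0)$.

**Definition 2.** The closed loop is

1. *mean-square exponentially stable (MSES)* if there are $K<\infty$ and $\lambda\in(0,1)$ with $\mathbb E|x_t|^2\le K\lambda^t|F(x_0)|^2+K$ for all $x_0$ and $t\ge1$;
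2. *noise-bounded* if, for every $x_0$, $\limsup_t|x_t|^2/\ln t<\infty$ almost surely;
3. *divergent* if, for every $x_0$, $|x_t|\to\infty$ almost surely and $\liminf_t t^{-1}\ln|x_t|>0$ with positive probability.

Set

$$\eta=1-\gamma,\qquad\kappa=2\alpha\gamma q,\qquad\theta=\kappa/\eta .$$

**Problem 1.** Find how large $\theta$ must be for every admissible policy of every $n$-dimensional plant (1) to be MSES, or to be noise-bounded.

**Remark 1.** Raising $\alpha$ shrinks the set of admissible policies. The set is empty for $\kappa\ge1$, because $\alpha\gamma V^\pi(x)\ge\kappa|x|^2/2$. The smallest sufficient $\theta$ therefore gives the least demanding certificate. Whenever an admissible policy is given, we use $\kappa<1$ without comment.

For an admissible policy, put

$$v=\alpha\gamma V^\pi,\qquad G(m)=\ln\mathbb E\,e^{v(m+\varepsilon)}\ge0,\qquad m_t=F(x_t),\qquad g_t=G(m_t).$$

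Then $G(0)=\alpha\gamma\bar V^\pi$, and the Bellman equation gives

$$v(x_t)\ge\tfrac\kappa2|x_t|^2+\gamma g_t. \tag{4}$$

In particular, every $g_t$ is finite and $g_0\le\alpha V^\pi(x_0)$. Three standard change-of-measure estimates will be needed.

**Lemma 1.** For all $m,m'\in\mathbb R^n$ and $L>0$,

$$\mathbb E\,v(m+\varepsilon)\le G(0)+\tfrac12|m|^2, \tag{5}$$

$$\mathbb E\,e^{v(m+\varepsilon)-|m+\varepsilon|^2/2}\le e^{G(0)}, \tag{6}$$

$$\Pr\{v(m'+\varepsilon)>G(m)+|m'-m|^2+L\}\le e^{-L/2}. \tag{7}$$

*Proof.* See Appendix A. ∎

## III. A Dimension-Free Stability Threshold

**Theorem 1.** Let $\theta>1$ and let $\pi$ be admissible. Put $\lambda=(1-\kappa)/\gamma\in(0,1)$. Then, for every $x_0$ and $t\ge1$,

$$\mathbb E|x_t|^2\le\frac{\lambda^{t-1}}{\kappa}|F(x_0)|^2+\frac{\theta}{\theta-1}\,\frac{\bar V^\pi}{q}, \tag{8}$$

and

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\ell(x_t,u_t)\le\frac{\theta}{\theta-1}\,(1-\gamma)\bar V^\pi. \tag{9}$$

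Moreover, $\limsup_t|x_t|^2/\ln t\le2/(\gamma\kappa)$ almost surely.

*Proof.* Let $w(x)=\alpha\gamma\,\mathbb E_x\sum_t\gamma^t\ell(x_t,u_t)$ be the scaled risk-neutral value. Jensen's inequality in (2) gives $w\le v$. Put $A_t=\mathbb E\,w(x_t)$. By (5), for $t\ge1$,

$$A_t\le G(0)+\tfrac12\mathbb E|m_{t-1}|^2\le G(0)+\tfrac12\mathbb E|x_t|^2. \tag{10}$$

The first inequality shows that $A_1<\infty$. Hence all terms are finite in

$$A_t-\gamma A_{t+1}=\alpha\gamma\,\mathbb E\,\ell(x_t,u_t)\ge\tfrac\kappa2\mathbb E|x_t|^2. \tag{11}$$

Together, (10) and (11) give $\gamma A_{t+1}\le(1-\kappa)A_t+\kappa G(0)$. The fixed point of this recursion is $A^*=\frac\theta{\theta-1}G(0)\ge G(0)$. Therefore

$$A_t\le A^*+\tfrac12\lambda^{t-1}|F(x_0)|^2 .$$

Since $\frac\kappa2\mathbb E|x_t|^2\le A_t$, this proves (8). Summing (11) gives $\alpha\gamma\sum_{t=1}^T\mathbb E\,\ell(x_t,u_t)\le\gamma A_1+\eta\sum_{t=1}^TA_t$, which proves (9).

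For the last claim, write (4) as

$$\gamma g_{t+1}\le(1-\kappa)v(x_{t+1})+\kappa\big(v(x_{t+1})-\tfrac12|x_{t+1}|^2\big).$$

Hölder's inequality and (6) give $\mathbb E[e^{\gamma g_{t+1}}\mid x_t]\le e^{\lambda\gamma g_t+\kappa G(0)}$. By Jensen's inequality,

$$\ln\mathbb E\,e^{\gamma g_{t+1}}\le\lambda\ln\mathbb E\,e^{\gamma g_t}+\kappa G(0),$$

so $\mathbb E\,e^{\gamma g_t}$ is bounded in $t$. Also

$$\mathbb E\,e^{\gamma\kappa|x_{t+1}|^2/2}\le\mathbb E\,e^{\gamma v(x_{t+1})}\le\mathbb E\,e^{\gamma g_t}.$$

Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

**Remark 2.** Passing from a growth bound on the value to a drift inequality follows [2]. Here the growth bound (10) is not assumed, but is forced by finiteness of the value.

The proof of (8) and (9) needs only a bound on $\ln\mathbb E\,e^{w(\varepsilon)}$. It therefore covers every policy whose risk-neutral value is at most $V^\pi$, including a risk-neutral optimal one. It also covers the static criterion $J=\frac1\alpha\ln\mathbb E\exp(\alpha\sum_t\gamma^t\ell)$ of [1], which in general differs from $V^\pi$. Indeed, if $F(0)=0$ and $J(0,\pi)<\infty$, Jensen's inequality gives $\ln\mathbb E\,e^{w(\varepsilon)}\le\alpha J(0,\pi)$.

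**Remark 3.** The tails of the noise matter. With bounded noise, the divergent loop of Section I has a finite worst-case discounted cost, so it is admissible for every $\alpha$.

## IV. Smaller Thresholds in Dimensions One and Two

### A. A packing obstruction to divergence

Call a sequence $p_0,\dots,p_{N-1}$ *spread* if $|p_i-p_j|^2\ge|i-j|$ for all $i,j$. We show that a trajectory on which $g_t$ doubles must contain, after rescaling, a long spread sequence in a small cube. In low dimension there is no room for one.

**Lemma 2.** A spread sequence in a half-open planar square of side $D\ge2$ has at most $C_1D^2/\ln^2D$ terms.

*Proof.* See Appendix B. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\gamma\in[1/2,1)$, and suppose that

$$n=1\ \text{ and }\ \theta\ge1024\,\eta,\qquad\text{or}\qquad n=2\ \text{ and }\ \theta\ge C/\ln^2(1/\eta).$$

Then, for every admissible $\pi$, every $x_0$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,

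$$|x_t|^2\le\frac6\kappa\max\Big\{\alpha V^\pi(x_0),\ \frac2\eta\ln\frac{4t^3}\delta\Big\}\qquad\text{for all }t\ge1. \tag{12}$$

In particular, the closed loop is noise-bounded.

*Proof.* Let $L_s=2\ln(4(s+1)^3/\delta)$. Consider the inequalities

$$\tfrac\kappa2|x_{s+1}|^2+\gamma g_{s+1}\le g_t+|m_s-m_t|^2+L_s,\qquad|\varepsilon_s|^2\le L_s\qquad(0\le t\le s). \tag{13}$$

Each fails with probability at most $e^{-L_s/2}$. For the first kind, condition on $x_0,\dots,x_s$ and use (4) and (7). For the second, use $n\le2$. There are at most $2(s+1)$ inequalities for each $s$, so all of them hold with probability at least $1-\delta\pi^2/12$. We work on this event.

Fix $T\ge0$ and let $M=\max\{g_0,L_T/\eta\}$. We claim that $g_T\le2M$. Given this, (13) with $t=s=T$ yields $\frac\kappa2|x_{T+1}|^2\le3M$, which implies (12).

Suppose that $g_T>2M$. For $0\le i\le\lfloor1/(4\eta)\rfloor$, let $M_i=M(1+4\eta i)\in[M,2M]$. Let $s_i$ be the least $s$ with $g_{s+1}>M_i$. Then $s_i<T$, $g_{s_i}\le M_i$, and $s_i$ is nondecreasing in $i$.

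Apply (13) with $(t,s)=(s_i,s_j)$, where $i\le j$. Since $\gamma M_j\ge M_j-2\eta M$ and $L_T\le\eta M$,

$$\tfrac\kappa2|x_{s_j+1}|^2+4\eta M(j-i)\le|m_{s_j}-m_{s_i}|^2+3\eta M. \tag{14}$$

Put $p_i=m_{s_i}/\sqrt{\eta M}$. For $i<j$, (14) gives $|p_i-p_j|^2\ge4(j-i)-3\ge j-i$. For $i=j$, it gives $|x_{s_i+1}|^2\le6\eta M/\kappa$. Since $m_s=x_{s+1}-\varepsilon_s$, it follows that $|p_i|\le(\sqrt6+1)/\sqrt\kappa$. We have thus found a spread sequence of more than $1/(4\eta)$ points inside a cube of side $7/\sqrt\kappa$.

If $n=1$, the points are at least one unit apart. Their number is then at most $8/\sqrt\kappa\le1/(4\eta)$, a contradiction.

If $n=2$, Lemma 2 gives a contradiction as soon as

$$\kappa\ln^2(7/\sqrt\kappa)\ge196\,C_1\eta. \tag{15}$$

When $\kappa\le\sqrt\eta$, the left side is at least $\frac1{16}\kappa\ln^2(1/\eta)\ge C\eta/16$. When $\kappa>\sqrt\eta$, the left side is at least $\kappa$, and

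$$\kappa^2\ge C\eta^{3/2}/\ln^2(1/\eta)\ge C\eta^2/3 .$$

So (15) holds for $C$ large enough. ∎

### B. Consequence for policy iteration

**Corollary 1.** Let $\theta$ satisfy the hypothesis of Theorem 1 or Theorem 2. Let $\pi^1$ be admissible, and suppose that

$$\mathcal T_{\pi^{i+1}}V^{\pi^i}\le V^{\pi^i}+\xi_i$$

for finite constants $\xi_i\ge0$. Then every $\pi^i$ satisfies the conclusions of that theorem. For exact PI, where $\xi_i=0$, the bounds hold for all $i$ with $V^{\pi^1}$ and $\bar V^{\pi^1}$ on the right.

*Proof.* Apply (3) to $V^{\pi^i}+\xi_i/\eta$. This gives $V^{\pi^{i+1}}\le V^{\pi^i}+\xi_i/\eta$, so admissibility is inherited. ∎

Thus a bounded error in the improvement step, of any size, cannot destroy these stability properties.

## V. Sharpness of the Thresholds

The lower bounds hold even for optimal policies of well-behaved plants.

**Definition 3.** A plant (1) is *regular* if

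1. $u\in\mathbb R^n$, $l(x)=q|x|^2$, and $R$ is a multiple of $I$;
2. $f$ is $C^\infty$ and globally Lipschitz;
3. the feedback $u=x$ is admissible and deadbeat, that is, $f(x,x)=0$;
4. there is a unique optimal policy.

The optimal policy of a regular plant is admissible by item 3.

**Theorem 3.** There are absolute constants $c,C$ such that the following holds for all $\gamma\in[1/2,1)$ and $\alpha,q>0$.

1. If $\theta<1$, then in every dimension there is a regular plant whose optimal closed loop is not MSES.
2. There is a regular plant whose optimal closed loop is divergent in each of these cases:
   - $n=1$ and $\theta\le c\eta$;
   - $n=2$ and $\theta\le c/\ln^2(1/\eta)$;
   - $n\ge3$ and $\theta\le\max\{c,\,1-C\ln n/n\}$.

The proof uses two lemmas. The first turns a configuration of points $z_k$ with prescribed values $a_k$ into a plant.

**Lemma 3.** Let $\gamma\ge1/2$ and $\sigma\in\{0,1\}$. Let $z_k\in\mathbb R^n$ and $a_k=a_0r^k$, where $a_0>0$ and $r>1$. Suppose that there are $\beta<1$ and $\kappa'>\kappa$ such that, for all $0\le k<j$,

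$$2a_k\le\beta|z_k|^2,\qquad 2(a_j-a_k)\le\beta\operatorname{dist}(z_j,[0,z_k])^2, \tag{16}$$

$$\kappa'|z_k|^2\le2(a_k-\gamma a_{k+\sigma}). \tag{17}$$

Then there is a regular plant whose optimal closed loop is not MSES if $\sigma=0$, and is divergent if $\sigma=1$.

*Proof.* See Appendix C. ∎

**Lemma 4.** Let $n\le3$, $H\ge1$ and $N=2^{nH}$. There are points $p_0,\dots,p_{N-1}\in[0,D]^n$ such that, whenever $i<j$, some coordinate of $p_j-p_i$ is at least $\sqrt{j-i}$. Here $D\ge\sqrt N$ and

$$D\le2.5N\quad(n=1),\qquad D=H\sqrt N\quad(n=2),\qquad D\le3.5\sqrt N\quad(n=3).$$

*Proof.* Start from a single point at $H=0$. Given the configuration for $H-1$ in $[0,D']^n$, translate it by each vector of $\{0,D'+\sqrt N\}^n$. List the copies in the lexicographic order of these vectors. If $i<j$ belong to different copies, the first coordinate in which their vectors differ gives a difference of at least $\sqrt N$. The recursion $D=2D'+\sqrt N$ gives $D=\sum_{h=1}^H2^{H-h+nh/2}$, and the bounds follow. ∎

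*Proof of Theorem 3.* 1) Choose $\Lambda>1$ and $\beta_0$ with $\theta<\beta_0<(1-1/\Lambda)^2$. For a unit vector $e$, take $z_k=\Lambda^ke$ and $2a_k=\beta_0\Lambda^{2k}$. Lemma 3 applies with $\sigma=0$, $\beta=\beta_0(1-1/\Lambda)^{-2}$ and $\kappa'=\eta\beta_0$.

2) Take $\sigma=1$, and first let $n\le3$. Use Lemma 4 with the least $H$ for which $N\ge7/\eta$, so that $N\le56/\eta$. For blocks $b\ge0$ and positions $0\le i<N$, set

$$z_{bN+i}=4^b\big(p_i+(D,\dots,D)\big),\qquad a_k=\frac N{256}\,16^{k/N}.$$

Every point of $[0,z_k]$ is coordinatewise at most $z_k$. If $k<j$ both lie in block $b$, then

$$a_j-a_k\le\frac{\ln16}{16}\,16^b(j-k)\le\tfrac14\operatorname{dist}(z_j,[0,z_k])^2 .$$

If $j$ lies in block $b$ and $k$ in an earlier block, the distance is at least $4^bD/2$, while $a_j\le16^bD^2/16$. Also $|z_j|\ge4^bD$. So (16) holds with $\beta=1/2$.

Next, $r=16^{1/N}\le1+\eta/2$, so $2(1-\gamma r)\ge\eta$. In block $b$ we have $|z_k|^2\le12\cdot16^bD^2$. Hence (17) holds with $\kappa'=\eta N/(3072D^2)$, and Lemma 3 applies whenever $\theta<N/(3072D^2)$. By Lemma 4, this quantity is at least a constant times $\eta$, $\ln^{-2}(1/\eta)$ and $1$ for $n=1,2,3$, respectively. For $n>3$, the three-dimensional configuration can be placed in a subspace.

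It remains to reach $1-C\ln n/n$, and for $C$ large we may assume $n\ge4$. Put $\nu=n-3$, $\Lambda=n^{2/\nu}$, $\zeta=\Lambda-1=O(\ln n/n)$ and $\beta=1-1/n$. Let $e_0,\dots,e_{\nu-1}$ be the standard basis of $\mathbb R^\nu$. Take the three-dimensional points of Lemma 4, with $N$ so large that $1-\gamma\Lambda^{1/N}\ge\beta\eta$. Set

$$z_{bN+i}=\Lambda^{b/2}\big(e_{b\bmod\nu},\ \sqrt{\zeta/N}\,p_i\big),\qquad 2a_k=\beta^3\Lambda^{k/N-1}.$$

Within block $b$,

$$2(a_j-a_k)\le\beta\Lambda^b\zeta(j-k)/N\le\beta\operatorname{dist}(z_j,[0,z_k])^2 .$$

The coordinate $b\bmod\nu$ equals $\Lambda^{b/2}$ in block $b$, and is at most $\Lambda^{b/2}/n$ in earlier blocks. The remaining distances in (16) are therefore at least $\beta\Lambda^{b/2}$, while $2a_j\le\beta^3\Lambda^b$. So (16) holds. Finally, $|z_k|^2\le(1+37\zeta)\Lambda^b$ in block $b$, so (17) holds with

$$\frac{\kappa'}\eta=\frac{\beta^4}{(1+\zeta)(1+37\zeta)}>1-C\,\frac{\ln n}n .\qquad∎$$

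Let $\theta_n(\gamma)$ be the supremum of the values of $\theta$ for which some admissible policy of some $n$-dimensional plant is not noise-bounded. Theorems 1–3 answer Problem 1.

**Corollary 2.** For $\gamma\in[1/2,1)$, the threshold for MSES is exactly $1$ in every dimension. Uniformly in $\gamma$,

$$\theta_1(\gamma)\asymp1-\gamma,\qquad\theta_2(\gamma)\asymp\ln^{-2}\frac1{1-\gamma},\qquad\max\Big\{c,1-C\frac{\ln n}n\Big\}\le\theta_n(\gamma)\le1\quad(n\ge3).$$

**Remark 4.** The dependence on $n$ is a nonlinear effect. For an admissible loop with $F(x)=Ax$, the Riccati recursion of [5] gives $v(x)\ge\frac12x^TP_kx$, where

$$P_0=0,\qquad P_{k+1}=\kappa I+\gamma A^TP_k(I-P_k)^{-1}A,\qquad P_k\prec I.$$

Let $e$ be a unit eigenvector of $A$ whose eigenvalue has modulus at least one. By Jensen's inequality, the numbers $y_k=e^*P_ke\in[0,1)$ satisfy

$$y_{k+1}\ge\kappa+\frac{\gamma y_k}{1-y_k}\ge y_k+\kappa-(1-\sqrt\gamma)^2 .$$

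This is impossible if $\kappa>(1-\sqrt\gamma)^2$. For linear loops, $\theta$ of order $1-\gamma$ therefore suffices in every dimension.

## VI. Illustrative Example

Take the scalar example of [1] with untruncated noise and a general drift:

$$x_{t+1}=\phi(x_t)+0.5u_t+\varepsilon_t,\qquad\ell=x^2+0.5u^2,\qquad\gamma=0.95 .$$

Here $\theta=38\alpha$. For $\phi(x)=0.8x$, the feedback $u=0.44x$ has closed-loop pole $1.02$ and a finite risk-neutral cost.

Now choose $\alpha=1/19$, so that $\kappa=0.1$ and $\theta=2$. For any $\phi$, Theorem 1 shows that every admissible policy satisfies

$$\mathbb E\,x_t^2\le10\,(18/19)^{t-1}F(x_0)^2+2\bar V^\pi,$$

and that its average cost is at most $0.1\bar V^\pi$. Admissible policies exist whenever $|\phi(x)|\le2|x|$. Indeed, $u=-2\phi(x)$ is then deadbeat, with $\alpha\gamma\ell\le0.45x^2$.

## VII. Conclusion

A finite discounted LEE value certifies mean-square exponential stability once $2\alpha\gamma q>1-\gamma$, and no smaller constant works. The risk aversion needed for noise-boundedness is smaller by a factor of order $1-\gamma$ on the line and by a squared logarithm in the plane. From dimension three on, the saving is at most a constant factor.

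The boundary case $\theta=1$ and the best constants in Theorem 2 are not determined here. The Lipschitz constants of the plants in Theorem 3 may depend on $\gamma$, and the thresholds under a prescribed Lipschitz bound also remain open.

## Appendix A: Proof of Lemma 1

Shifting the Gaussian measure gives

$$e^{G(0)}=\mathbb E\exp\big(v(m+\varepsilon)-m^T\varepsilon-\tfrac12|m|^2\big),$$

and Jensen's inequality yields (5).

The Gaussian density is at most $(2\pi)^{-n/2}$. So the left side of (6) is at most $(2\pi)^{-n/2}\int e^{v(y)-|y|^2/2}dy=e^{G(0)}$.

With $\Delta=m'-m$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,e^{v(m'+\varepsilon)/2}=\mathbb E\big[e^{v(m+\varepsilon)/2}e^{\Delta^T\varepsilon-|\Delta|^2/2}\big]\le e^{(G(m)+|\Delta|^2)/2}.$$

Markov's inequality then gives (7). ∎

## Appendix B: Proof of Lemma 2

All squares are half-open. The *density* of a square is the number of points in it divided by its area. The points are at least one unit apart, so a square of side $s\ge1$ contains at most $\lceil\sqrt2s\rceil^2\le9s^2$ of them.

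**Claim.** If $0<\mu\le3$ and a square $S_0$ has density at least $\mu^2$, then some dyadic subsquare of generation at most $C_2/\mu$ has density at least $2\mu^2$.

To deduce the lemma, start with $\mu_0^2=N/D^2$. Apply the claim with $\mu_k=2^{k/2}\mu_0$ until $\mu_k>3$. The last square has density above $9$, so its side is less than one. Hence

$$\log_2D\le\sum_kC_2/\mu_k\le4C_2/\mu_0,$$

which is the required bound on $N$.

To prove the claim, suppose that all subsquares of generations $0,\dots,J$ have density below $2\mu^2$. We show that $J=O(1/\mu)$. Let $h$ be the least integer with $2^{-h}\le\mu^2/5000$. Since $h=O(1/\mu)$, we may assume $J\ge h$. Let $d(y)$ be the distance from $y$ to the set of points.

*Step 1: low and high indices both occupy a large area.* Call a square *heavy* if its density is at least $\mu^2/2$. Let $S$ be a heavy square of generation at most $J-h$, with side $s$. Put $\tau=\mu s$ and $\rho=2^{1-h}s$. Divide $S$ into $4^h$ equal cells, each of diameter less than $\rho$.

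A nonempty cell has density at least $4^h/s^2$, so $2\tau^2>4^h$. Thus $S$ contains $N_S\ge\tau^2/2\ge2$ points. Call the $\lceil N_S/3\rceil$ of smallest index *low* and the $\lceil N_S/3\rceil$ of largest index *high*. A low and a high index differ by at least $(N_S-1)/3\ge\tau^2/12$.

Let $E^-$ and $E^+$ be the unions of the cells that contain a low point and a high point, respectively. Cells have density below $2\mu^2$, so each of $E^\pm$ has area at least $s^2/12$.

*Step 2: an estimate along segments.* Put $k(a)=\min\{a,\tau^2/a\}$, with $k(0)=0$, and $\tilde d=\max\{d,\rho\}$. Fix $y\in E^-$ and $y'\in E^+$. Walk along $[y,y']$ from $y_0=y$ in steps of length $\tilde d(y_i)/2$, with a possibly shorter last step. Attach to each $y_i$ a point of the sequence within distance $\tilde d(y_i)$, choosing a low point for $y$ and a high point for $y'$.

The function $\tilde d$ is 1-Lipschitz, so on step $i$ it stays between $\frac12\tilde d(y_i)$ and $\frac32\tilde d(y_i)$. Consecutive attached points are therefore within $3\tilde d(y_i)$. Since the sequence is spread, their indices differ by some $\Delta_i\le9\tilde d(y_i)^2$. On a full step, $k(\tilde d)\ge\frac12k(\tilde d(y_i))$, and so

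$$\min\{\Delta_i,\tau^2\}\le9\,\tilde d(y_i)\,k(\tilde d(y_i))\le36\int_{\text{step }i}k(\tilde d).$$

On the last step, $\tilde d(y')=\rho$ forces $\Delta_i\le36\rho^2$. Summing over the steps and using $k(\tilde d)\le k(d)+\rho$ gives

$$\frac{\tau^2}{12}\le36\int_{[y,y']}k(d)+36\sqrt2\,s\rho+36\rho^2 .$$

The last two terms total at most $87s\rho\le\tau^2/24$. Hence

$$\int_{[y,y']}k(d)\ge\tau^2/864. \tag{18}$$

*Step 3: averaging over segments.* For any function $\varphi\ge0$,

$$\int_S\int_S\Big(\int_{[y,y']}\varphi\Big)dy\,dy'\le4\sqrt2\,s^3\int_S\varphi .$$

To see this, parametrize the segment by $(1-t)y+ty'$. Integrate first in $y'$ when $t\ge1/2$, and first in $y$ otherwise. The Jacobian factor is at most $4$.

Integrating (18) over $E^-\times E^+$ and dividing by $\tau$ now gives

$$\int_S\min\Big\{\frac d\tau,\frac\tau d\Big\}\ge c_1\mu\operatorname{area}(S). \tag{19}$$

*Step 4: summing over generations.* Fix $0\le j\le J-h$. The heavy squares of generation $j$ contain at least $\frac12\mu^2\operatorname{area}(S_0)$ points. Their densities are below $2\mu^2$, so they cover at least a quarter of $S_0$. They share the same $\tau=\tau_j=2^{-j}\tau_0$. By (19),

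$$\int_{S_0}\min\Big\{\frac d{\tau_j},\frac{\tau_j}d\Big\}\ge\frac{c_1\mu}4\operatorname{area}(S_0).$$

At every point, the sum of these integrands over $j$ is at most $4$. Therefore $J-h+1\le16/(c_1\mu)$, which proves the claim. ∎

## Appendix C: Proof of Lemma 3

By (16) and (17), $|z_k|^2/a_k$ is bounded above and away from zero, and $\kappa<\kappa'\le\eta\beta<\gamma$. Hence $1-\kappa\ge\eta$, and (17) gives

$$\frac{\kappa|z_k|^2}{2(1-\kappa)}\le a_k. \tag{20}$$

Fix $\beta<\beta_1<\beta_2<\beta_3<1$, and put $K=(1-\kappa)^{-n/2}+(1-\beta_1)^{-n/2}$. The hypotheses are unchanged when $(z_k,a_k)$ is replaced by $(\tau z_k,\tau^2a_k)$ with $\tau>0$. We may therefore assume that

$$(\beta_2/\beta_1-1)\,a_0>(\gamma/\eta)\ln K. \tag{21}$$

*Step 1: the plant.* Let $B_j$ be the closed ball of radius $2\rho\sqrt{a_j}$ about $z_j$. By (16), both $|z_j|$ and $\operatorname{dist}(z_j,[0,z_k])$, for $k<j$, are at least $\sqrt{2(1-1/r)a_j}$. So for $\rho>0$ small enough, the balls are disjoint, and for all $y\in B_j$ and $k<j$,

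$$2a_j\le\beta_1|y|^2,\qquad2(a_j-a_k)\le\beta_1\operatorname{dist}(y,[0,z_k])^2,\qquad\kappa|y|^2\le\kappa'|z_j|^2. \tag{22}$$

Put $s_0=(\beta_2-\kappa)/(\beta_3-\kappa)\in(0,1)$. Take smooth functions $\chi,\psi$ with values in $[0,1]$ such that

- $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$;
- $\psi=1$ on $[0,s_0]$ and $\psi=0$ on $[1,\infty)$.

Define

$$F(x)=\sum_j\chi\Big(\frac{|x-z_j|}{\rho\sqrt{a_j}}\Big)z_{j+\sigma},\qquad f(x,u)=\psi\Big(\frac{|u|^2}{|x|^2}\Big)F(x),\qquad R=\frac{\beta_3-\kappa}{2\alpha\gamma}I,$$

with $f(0,u)=0$. The map $F$ is smooth and vanishes near the origin. It is globally Lipschitz because $|z_{j+\sigma}|=O(\sqrt{a_j})$. The factor containing $\psi$ has gradient $O(1/|x|)$, and $|F(x)|=O(|x|)$. So $f$ is smooth and globally Lipschitz.

The feedback $u=x$ is deadbeat. Its scaled value is $\frac{\beta_3}2|x|^2-\frac{\gamma n}{2\eta}\ln(1-\beta_3)$, so it is admissible.

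*Step 2: the policy $u=0$ is admissible.* Write $\mathcal T_0$ and $V^0$ for its operator and value. Let $W=a_j$ on $B_j$, and $W(y)=\frac\kappa2|y|^2$ outside the balls.

Fix $m\in[0,z_k]$. By (22), $W(y)\le a_k+\frac{\beta_1}2|y-m|^2$ on every ball. By (20),

$$\mathbb E\,e^{\kappa|m+\varepsilon|^2/2}=(1-\kappa)^{-n/2}e^{\kappa|m|^2/(2(1-\kappa))}\le(1-\kappa)^{-n/2}e^{a_k}.$$

Adding the contributions from inside and outside the balls gives $\mathbb E\,e^{W(m+\varepsilon)}\le Ke^{a_k}$. In the same way, the first inequality of (22) gives $\mathbb E\,e^{W(\varepsilon)}\le K$.

Outside the balls, $F=0$. On $B_j$, we have $F(y)\in[0,z_{j+\sigma}]$, and (17) and (22) give $\frac\kappa2|y|^2+\gamma a_{j+\sigma}\le a_j$. So, for every $y$,

$$\tfrac\kappa2|y|^2+\gamma\ln\mathbb E\,e^{W(F(y)+\varepsilon)}\le W(y)+\gamma\ln K .$$

By (3), $\alpha\gamma V^0\le W+(\gamma/\eta)\ln K$. Hence $u=0$ is admissible.

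*Step 3: it is the unique optimal policy.* By (21) and (22), $\alpha\gamma V^0(x)<\frac{\beta_2}2|x|^2$ on every ball. If $f(x,u)\ne F(x)$, then $x$ lies in a ball and $|u|^2>s_0|x|^2$. In that case

$$\alpha\gamma\ell(x,u)>\tfrac{\beta_2}2|x|^2>\alpha\gamma V^0(x).$$

If $f(x,u)=F(x)$, the input only adds the cost $u^TRu$. Thus, for every policy $\pi$ and every $0\le V\le V^0$, we have $\mathcal T_\pi V\ge\mathcal T_0V$, strictly wherever $\pi\ne0$.

Induction gives $V^\pi\ge\mathcal T_0^k0$ for all $k$, so $V^\pi\ge V^0$. Then $V^\pi\ge\mathcal T_\pi V^0>V^0$ wherever $\pi\ne0$. The plant is therefore regular, and its optimal closed loop is $x_{t+1}=F(x_t)+\varepsilon_t$.

*Step 4: instability.* Let $\sigma=0$ and $x_0=z_k$, and fix $t\ge1$. With probability tending to one as $k\to\infty$, the first $t$ noise vectors have norm at most $\rho\sqrt{a_k}$. On that event, $x_t=z_k+\varepsilon_{t-1}$. Since $F(z_k)=z_k$,

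$$\liminf_{k\to\infty}\frac{\mathbb E|x_t|^2}{|F(z_k)|^2}\ge1\qquad\text{for every }t\ge1 .$$

So the loop is not MSES.

Let $\sigma=1$, and let $\mathcal E$ be the event that $\liminf_tt^{-1}\ln|x_t|>0$. From any state, the next state lies within $\rho\sqrt{a_0}$ of $z_0$ with a probability that is bounded below on bounded sets. From there, the state passes successively within $\rho\sqrt{a_j}$ of $z_j$, for $j=1,2,\dots$, with probability

$$\prod_{j\ge1}\Pr\{|\varepsilon|\le\rho\sqrt{a_j}\}>0,$$

and then $\mathcal E$ occurs. Hence $\Pr(\mathcal E\mid x_0,\dots,x_t)$ is bounded away from zero while $x_t$ lies in a fixed bounded set.

By Lévy's zero–one law, this conditional probability tends to zero almost surely outside $\mathcal E$. So $|x_t|\to\infty$ almost surely outside $\mathcal E$, and also on $\mathcal E$ by its definition. The loop is divergent. ∎
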